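# Imitating Past Successes can Barely Undo Policy Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-conditioned behavioral cloning (OCBC) has been described as two steps: average the policies for all tasks into one Markov policy, then reweight that policy by each task's Q-values. The first step can hurt and the second cannot, but their net effect has not been quantified. We determine its worst case exactly, for arbitrary stochastic dynamics. With horizon $H$, the guaranteed gain in log return from reweighting is the cost of the cheapest $H$-step chain of Rényi divergences from the command distribution to its posterior given success. It follows that a task commanded with probability $p$ keeps at least a $p^{1-2^{-H}}$ fraction of its return, which is tight within a factor of 16. With $k$ reweighting steps, the sharp exponent is $1-(k/(k+1))^H$. Relabeling the original trajectories, without first averaging the policies, obeys a different and much stronger law.

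## 1 Introduction

Many reinforcement learning (RL) methods label each trajectory with the outcome it reached and train a conditional policy by supervised learning [2, 3, 4]. Eysenbach et al. [1] call this approach outcome-conditioned behavioral cloning (OCBC). They explain its failures by splitting one iteration in two. An *averaging step* merges the task policies into one task-agnostic policy, and an *improvement step* reweights this policy by Q-values. In their example, the two steps together lower the return by 13%.

This leaves a basic question: how much of what averaging destroys does improvement win back? Existing guarantees for OCBC assume nearly deterministic dynamics [5, 6]. Recent analyses of the improvement step [7, 8] take the behavior policy as given, and do not use the fact that it is an average of policies that may be much better.

We answer this question exactly, in the worst case over environments. The idea is to weight each state by the geometric mean of its values before and after improvement, and to ask which command accounts for that weight at each time. The answer starts at the command distribution and ends at the posterior over commands given success. Every move between the two forces some improvement, and a chain with two states per time step improves by no more than is forced.

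Our main contribution is the resulting formula (Theorem 3.1). It shows that the guaranteed benefit of improvement disappears very quickly with the horizon. For a task commanded with probability $p$, averaging alone keeps a fraction $p$ of the return, and improvement raises this guarantee only to about $p^{1-2^{-H}}$ (Theorem 3.3). A horizon of $\log_2\log_2(1/p)$ therefore reduces the benefit to a constant factor. The formula also yields a sharp coverage guarantee for EM policy search, and it tells us how many improvement steps one averaging step costs.

## 2 Preliminaries

We consider a finite multi-task MDP with horizon $H$, initial distribution $\mu$ and dynamics $P(s'\mid s,a)$. Time is part of the state, so the states form layers $\mathcal S_0,\dots,\mathcal S_H$. The final state $s$ is labeled with outcome $e$ with probability $r_e(s)$, and the return for task $e$ is the probability of this label. Section 3.5 treats discounting.

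Each episode commands a task $i$ with probability $p_i>0$. Some outcomes may never be commanded. Task $i$ has a Markov policy $\beta_i(a\mid s)$, which visits state $s$ with probability $d_i(s)$. We call all of these data an *instance*.

We fix one task $e$, write $r=r_e$, and measure all returns and values for this task. Let $G_i$ be the return of $\beta_i$. We assume that $J_0=\sum_i p_iG_i$ is positive, and define the *hindsight distribution*

$$q_i=\frac{p_iG_i}{J_0}=\Pr(\text{task } i \text{ was commanded}\mid \text{outcome } e).$$

The Rényi divergence of order $1+\kappa>1$ is

$$D_{1+\kappa}(v\,\|\,u)=\frac1\kappa\log\sum_{i:\,v_i>0}\frac{v_i^{1+\kappa}}{u_i^{\kappa}}.$$

It is nonnegative and lower semicontinuous. It does not increase when the same Markov kernel is applied to both arguments (data processing) [15].

### 2.1 Outcome-Conditioned Behavioral Cloning (OCBC)

Following [1, Sec. 3.2], the **averaging step** forms

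$$\beta(a\mid s)=\sum_i\frac{p_i d_i(s)}{d(s)}\,\beta_i(a\mid s),\qquad d(s)=\sum_ip_id_i(s),$$

with $\beta$ arbitrary where $d(s)=0$. This policy has the same state-action marginals as the mixture of the $\beta_i$ [14], so its return is $J_0$.

Starting from $\pi_0=\beta$, an **improvement step** forms

$$\pi_{j+1}(a\mid s)=\pi_j(a\mid s)\,\frac{Q_j(s,a)}{V_j(s)},$$

where $Q_j$, $V_j$ and $J_j$ are the Q-function, value function and return of $\pi_j$. The policy is left unchanged where $V_j(s)=0$. Improvement steps never decrease the value of any state [1, 9].

One OCBC iteration replaces $\beta_e$ by $\pi_1$, so it changes the return from $G_e$ to $J_1$. We also allow $k\ge1$ improvement steps after a single averaging step. This corresponds to fine-tuning on fresh data for task $e$.

The policy $\pi_1$ is what relabeling produces when $\beta$ collects the data. It also results from cloning the pooled data and evaluating the clone by dynamic programming. Relabeling the trajectories of the $\beta_i$ directly gives a different policy, which we study in Section 4.2.

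## 3 Relating Improvement to Averaging

We start with a family of examples, and then show that it contains the worst case. Proofs are in Appendix A.

### 3.1 What does averaging throw away?

A *tightrope* has two states in each layer, on and off. The agent starts on, and cannot get back after falling off. There is one action for each commanded task, and $\beta_i$ always plays action $i$. At time $t$, this action keeps the agent on with probability $x_{t,i}$. Outcome $e$ occurs exactly when the agent is still on at time $H$.

For example, take $H=2$ and two equally likely tasks. Action $e$ never falls. The other action survives the first step with probability $1/2$ and never survives the second. Thus $G_e=1$, and the other policy never achieves $e$.

The averaged policy plays $e$ with probability $1/2$ at the first step and $2/3$ at the second. Its Q-values at the start are $2/3$ and $1/3$. The improved policy therefore starts with the wrong action with probability $1/3$, and $J_1=5/6$. Averaging has joined the beginning of one policy to the end of another, and improvement imitates the resulting lucky successes.

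### 3.2 How much does improvement win back?

Define the cost of the cheapest chain of distributions from $p$ to $q$:

$$C_{H,k}(p,q)=\min_{u_0=p,\;u_1,\dots,u_{H-1},\;u_H=q}\ \sum_{t=0}^{H-1}D_{k+1}(u_{t+1}\,\|\,u_t).$$

The minimum is attained by compactness, and it is finite because $p$ is positive.

**Theorem 3.1.** *For all $H,k\ge1$, every instance satisfies*

$$\frac1k\sum_{j=1}^k\log\frac{J_j}{J_0}\ \ge\ C_{H,k}(p,q).$$

*For every positive $p$ and every $q$, some tightrope with these command and hindsight distributions attains equality.*

Since returns increase with $j$, we have $J_k\ge J_0\exp C_{H,k}(p,q)$. For one OCBC iteration, the smallest possible value of $J_1/J_0$ is exactly $\exp C_{H,1}(p,q)$.

This settles when OCBC is safe. Since $G_e/J_0=q_e/p_e$, one iteration preserves the return of task $e$ in every instance with given $(p,q,H)$ if and only if

$$C_{H,1}(p,q)\ge\log(q_e/p_e).$$

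For long horizons, the chain cost has a geometric form. Let $L(p,q)=2\arccos\sum_i\sqrt{p_iq_i}$ be the Fisher–Rao distance, which never exceeds $\pi$.

**Proposition 3.2.** *For fixed $p$ and $q$, we have $H\,C_{H,1}(p,q)\to L(p,q)^2$ as $H\to\infty$.*

The worst-case relative gain from improvement is thus $(L^2+o(1))/H$. In particular, whenever $q_e>p_e$, OCBC hurts task $e$ in some instance.

Limits of this kind are classical in finite-time thermodynamics [16] and path sampling [17]. What is new here is that the chain cost describes OCBC exactly at every finite horizon.

### 3.3 OCBC can lose nearly everything that averaging loses

We now ask what can be guaranteed from the command probability $p_e\in(0,1)$ alone. Let $\rho_{H,k}(p_e)$ be the infimum of $J_k/G_e$ over all instances with this command probability and $G_e>0$. The averaged policy already satisfies $J_0\ge p_eG_e$.

**Theorem 3.3.** *Let $\alpha=1-\left(\frac{k}{k+1}\right)^H$. Then*

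$$p_e^{\,\alpha}\ \le\ \rho_{H,k}(p_e)\ \le\ \big(8(k+1)\,p_e\big)^{\alpha}.$$

*The upper bound holds on a tightrope with two tasks, staying on and falling off, whose initial policies are both optimal.*

For one OCBC iteration, the retained fraction is of order $p_e^{1/2},\,p_e^{3/4},\,p_e^{7/8},\dots$ for $H=1,2,3,\dots$. Once $H\ge\log_2\log_2(1/p_e)$, it can be as small as $32p_e$. The policy that sees the command is then within a constant factor of the policy that ignores it.

For $k=1$ we also obtain the exact value. By data processing, merging all other tasks into one cannot increase the chain cost. Theorem 3.1 therefore gives

$$\rho_{H,1}(p_e)=\inf_{0<z\le1}\ \frac{p_e}{z}\,\exp C_{H,1}\big((p_e,1-p_e),(z,1-z)\big).\tag{1}$$

### 3.4 Relationship with EM policy search

Repeated improvement is EM policy search [10, 11], also called reward-weighted regression or success conditioning. It converges to an optimal policy under suitable support assumptions [8, 9]. Our result gives a guarantee after finitely many steps, with no reference to multiple tasks. Write $d_\pi(s,a)$ for the state-action marginals of $\pi$.

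**Corollary 3.4.** *Let $\beta$ and $\pi$ be Markov policies with $d_\pi(s,a)\le B\,d_\beta(s,a)$ for all $(s,a)$, where $B>1$. Then $k$ improvement steps from $\beta$ earn at least $B^{-\alpha}$ times the return of $\pi$. The exponent $\alpha$ cannot be reduced for any $H$ and $k$.*

The closest earlier results are single-step versions of ours.

- Russo [7] proves that the relative advantage of one improvement step at a state equals a $\chi^2$ divergence between action distributions. For a bandit whose task policies are its arms, this is Theorem 3.1 with $H=k=1$.
- Brun and Sun [8] prove the bandit case of Corollary 3.4, with exponent $1/(k+1)$, for optimal $\pi$. We use the same product identity as they do. Their rate for discounted MDPs depends on the smallest initial action probability and has an instance-dependent exponent.

In a complementary direction, Zhou et al. [13] show that, under Markov behavior, more distant goals carry less information about the current action. Their result limits how much conditioning can change a policy, while ours gives the least that it must gain.

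### 3.5 What changes with discounting?

The setting of [1] has stationary policies, a discount $\gamma\in(0,1)$ and rewards $r(s,a)\in[0,1-\gamma]$. We average using the discounted occupancies $d_i(s)=\sum_t\gamma^t\Pr_{\beta_i}(s_t=s)$.

Every instance above embeds in this setting: make the final states absorbing, with reward $(1-\gamma)r(s)$. This rescales values and occupancies by a constant within each layer, so it changes neither the policies nor any ratio of returns. Taking $q$ to be the point mass on $e$ in Proposition 3.2, the worst retained fraction over all discounted MDPs is exactly $p_e$, for every $\gamma$.

An additive guarantee nevertheless survives.

**Proposition 3.5.** *In every finite discounted MDP,*

$$J_1\ \ge\ \mathbb E_{i\sim p}[G_i]+(1-\gamma)\operatorname{Var}_{i\sim p}(G_i).$$

*The coefficient $1-\gamma$ cannot be increased.*

## 4 Undoing the Averaging Step

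We consider two remedies: taking more improvement steps, and keeping the original trajectories.

### 4.1 How many improvement steps are needed?

**Corollary 4.1.** *If $k+1\ge H\log_2(1/p_e)$, every instance has $J_k\ge G_e/2$. Conversely, suppose that $p_e$ is below a sufficiently small absolute constant and $H\le p_e^{-1/4}$. If $k+1\le\frac15H\log_2(1/p_e)$, some instance has $J_k<G_e/2$.*

In this range, one averaging step costs $\Theta(H\log(1/p_e))$ rounds of on-policy fine-tuning.

### 4.2 Should trajectories be kept intact?

*Pooled OCBC* samples $i\sim p$, runs $\beta_i$ for a whole episode, and fits the Markov policy $\bar\pi_1(a\mid s)=\Pr(a\mid s,\text{outcome }e)$. This policy is arbitrary where the conditioning event has probability zero. Let $\bar\pi_2,\bar\pi_3,\dots$ follow by improvement steps, and let $\bar J_j$ be the return of $\bar\pi_j$.

A footnote in [1] identifies the future outcome distribution of this mixture with that of $\beta$. The two can differ, as Ghugare et al. [12] observed. In the example of Section 3.1, pooled OCBC has return $1$ rather than $5/6$. Its worst case is as follows.

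**Proposition 4.2.** *Every instance satisfies*

$$\frac1k\sum_{j=1}^k\log\frac{\bar J_j}{J_0}\ \ge\ D_{1+k/H}(q\,\|\,p),$$

*with equality on some tightrope for every $p,q,H,k$. In particular, $\bar J_k\ge p_e^{H/(H+k)}G_e$.*

For a single improvement step, the two versions compare as follows.

| | Average, then relabel | Relabel pooled trajectories |
|---|---|---|
| Worst-case gain in log return over $\beta$ | $C_{H,1}(p,q)$ | $D_{1+1/H}(q\Vert p)$ |
| That gain as $H\to\infty$ | $\sim L(p,q)^2/H$ | $\to\mathrm{KL}(q\Vert p)$ |
| Guaranteed retained fraction | $p_e^{1-2^{-H}}$ | $p_e^{1-1/(H+1)}$ |

Recombining pieces of different trajectories, known as stitching, is usually counted as a benefit [12]. When it is followed by one round of reweighting, it weakens the worst-case guarantee.

## 5 Examples

**Bandit problem.** For $H=1$, the expression in (1) is $(z+p_e/z-2p_e)/(1-p_e)$. It is minimized at $z=\sqrt{p_e}$, so

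$$\rho_{1,1}(p_e)=\frac{2\sqrt{p_e}}{1+\sqrt{p_e}}.$$

With two equally likely tasks, the largest possible loss is about 17%. The 13% example in [1] is therefore close to the worst bandit. With longer horizons, the loss can approach 50%.

**Uniform commands.** The experiments in [1] found the largest failures under skewed distributions. The worst case needs no skew. It can affect all tasks at once, and further iterations need not repair it.

**Proposition 5.1.** *For all $n\ge2$ and $H\ge1$, there is an instance with $n$ equally likely tasks and optimal initial policies with the following property. Every subsequent OCBC iterate earns at most $64\,n^{-(1-2^{-H})}$ times the optimal return, on every task.*

In this instance, the state is a shrinking set of outcomes that remain possible, and each action protects one of them. For example, take $n=257$ and set sizes $257,33,9,3$. OCBC retains $5/198\approx2.5\%$ of the optimal return, compared with $3/257\approx1.2\%$ for the task-agnostic policy. In a bandit with 257 equally likely tasks, one iteration always retains more than $11.7\%$.

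## 6 Conclusion

We determined how much of the averaging step the improvement step is guaranteed to undo. The answer is a chain of Rényi divergences between the commanded tasks and their posterior given success. It gives the sharp exponent $1-(k/(k+1))^H$, and it separates two versions of OCBC that use the same state-action distribution.

Our analysis has several limitations. It assumes exact updates and tabular policies. For $k>1$, it is exact for the geometric mean of the returns, but determines the worst final return only within the factor in Theorem 3.3. For general discounted MDPs, we give a bound with an optimal coefficient rather than an exact formula for each vector of returns. Finally, we do not analyze the normalized variant of [1], which keeps a separate base policy for each task.

## A Analysis

For a function $R$ on states, write $PR(s,a)=\sum_{s'}P(s'\mid s,a)R(s')$ and $P_iR(s)=\sum_a\beta_i(a\mid s)PR(s,a)$.

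### A.1 A Bellman inequality for geometric means

**Lemma A.1.** *Start from any Markov policy $\pi_0$, take $m\ge0$ improvement steps, and let $R=(V_0V_1\cdots V_m)^{1/(m+1)}$. Then $R=r$ on $\mathcal S_H$, we have $(\mathbb E_\mu R)^{m+1}\le J_0J_1\cdots J_m$, and every nonfinal state satisfies*

$$R(s)^{m+1}\ge\sum_a\pi_0(a\mid s)\,PR(s,a)^{m+1}.$$

*Proof.* The first claim is immediate, and the second is Hölder's inequality. For the third, we use the identity (see also [8])

$$\prod_{j=0}^mV_j(s)=\sum_a\pi_0(a\mid s)\prod_{j=0}^mQ_j(s,a).\tag{2}$$

If $V_0(s)=0$, both sides vanish. Otherwise every $V_j(s)$ is positive and $\pi_m=\pi_0\prod_{j<m}Q_j/V_j$. Substituting this into $V_m=\sum_a\pi_mQ_m$ gives (2). Finally, $Q_j=PV_j$, so Hölder's inequality gives $\prod_jQ_j\ge(PR)^{m+1}$. ∎

### A.2 Proof of Theorem 3.1

We first extract a chain of distributions from an instance, then bound its cost, and finally realize any chain on a tightrope.

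**Step 1.** Apply Lemma A.1 with $\pi_0=\beta$ and $m=k$. Substituting the definition of $\beta$ and applying Jensen's inequality to each $\beta_i$ gives

$$d(s)R(s)^{k+1}\ge\sum_ip_id_i(s)\,P_iR(s)^{k+1}.\tag{3}$$

Set $c_{s,i}=p_id_i(s)R(s)$ and $b_{s,i}=p_id_i(s)P_iR(s)$. By (3), $c_{s,i}=0$ implies $b_{s,i}=0$. We omit such terms below. Dividing (3) by $R(s)^k$ where $R(s)>0$ gives

$$\sum_ic_{s,i}\ge\sum_i\frac{b_{s,i}^{k+1}}{c_{s,i}^k}.\tag{4}$$

Define $a_{t,i}=\sum_{s\in\mathcal S_t}c_{s,i}$ and $A_t=\sum_ia_{t,i}$. Since $d_i$ evolves under $\beta_i$, we have $\sum_{s\in\mathcal S_t}b_{s,i}=a_{t+1,i}$. In particular, $a_{t,i}=0$ implies $a_{t+1,i}=0$.

At the final layer, $a_{H,i}=p_iG_i$ and $A_H=J_0>0$. Hence every $A_t$ is positive, and $u_t=a_t/A_t$ is a distribution, with $u_H=q$. All $d_i$ equal $\mu$ on the first layer, so $u_0=p$ and $A_0=\mathbb E_\mu R$.

**Step 2.** Hölder's inequality implies

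$$\sum_s\frac{b_s^{k+1}}{c_s^k}\ge\frac{(\sum_sb_s)^{k+1}}{(\sum_sc_s)^k}\qquad\text{for } b_s\ge0,\ c_s>0.\tag{5}$$

Sum (4) over $\mathcal S_t$ and apply (5) for each $i$. This gives $A_t\ge\sum_ia_{t+1,i}^{k+1}/a_{t,i}^k$, which rearranges to

$$\left(\frac{A_t}{A_{t+1}}\right)^{k+1}\ge\exp\big(kD_{k+1}(u_{t+1}\|u_t)\big).$$

Multiplying over $t$ and using Lemma A.1, we obtain

$$J_0J_1\cdots J_k\ \ge\ A_0^{k+1}\ \ge\ J_0^{k+1}\exp\big(kC_{H,k}(p,q)\big),$$

which is the claimed inequality.

**Step 3.** Let $(u_t)$ be a minimizing chain. Its cost is finite, so $u_{t,i}=0$ implies $u_{t+1,i}=0$. Define a tightrope by $x_{t,i}=\sigma_tu_{t+1,i}/u_{t,i}$, with $0/0=0$. Choose $\sigma_t>0$ small enough that these numbers are at most one.

At the on state in layer $t$, we have $p_id_i=\sigma_0\cdots\sigma_{t-1}u_{t,i}$. Hence $\beta$ plays the action distribution $u_t$ there, the hindsight distribution is $q$, and $J_0=\prod_t\sigma_t$.

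At that state, $Q_j$ equals $x_{t,i}$ times a positive number that does not depend on $i$. So $\pi_j(i)\propto u_{t,i}x_{t,i}^j$. Writing $M_{t,j}=\sum_iu_{t,i}x_{t,i}^j$ and $M_{t,0}=1$, we get $J_j=\prod_tM_{t,j+1}/M_{t,j}$. The product over $j$ telescopes:

$$\prod_{j=0}^kJ_j=\prod_tM_{t,k+1}=J_0^{k+1}\exp\big(kC_{H,k}(p,q)\big).\qquad∎$$

### A.3 Proof of Proposition 3.2

We use $D_2=\log(1+\chi^2)$, where

$$\chi^2(v\|u)=\sum_i\frac{(v_i-u_i)^2}{u_i}=\sum_i(\sqrt{v_i}-\sqrt{u_i})^2\left(1+\sqrt{v_i/u_i}\right)^2.\tag{6}$$

Let $\varphi=L(p,q)/2$. The case $\varphi=0$ is trivial.

**Upper bound.** Take $u_{t,i}=\xi_i(t/H)^2$, where

$$\xi(y)=\frac{\sin((1-y)\varphi)\sqrt p+\sin(y\varphi)\sqrt q}{\sin\varphi}$$

is the great-circle arc from $\sqrt p$ to $\sqrt q$. If $q_i=0$, then $\xi_i$ is decreasing. Otherwise it is Lipschitz and bounded away from zero. In both cases, $\sqrt{u_{t+1,i}/u_{t,i}}\le1+O(1/H)$. Also $\|\sqrt{u_{t+1}}-\sqrt{u_t}\|_2\le\varphi/H$. By (6), $C_{H,1}\le(4+O(1/H))\varphi^2/H$.

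**Lower bound.** Fix $\eta\in(0,1)$. Given a minimizing chain, set $\tilde u_t=(1-\eta)u_t+\eta p$. By data processing, no step becomes more costly, so each step has cost $O(1/H)$. Since $\tilde u_{t,i}\ge\eta p_i$, the ratios $\tilde u_{t+1,i}/\tilde u_{t,i}$ tend to one uniformly. Equation (6) then gives, uniformly in $t$,

$$D_2(\tilde u_{t+1}\|\tilde u_t)\ge(1-o(1))\,L(\tilde u_t,\tilde u_{t+1})^2.$$

The Cauchy–Schwarz and triangle inequalities yield $\liminf_HH\,C_{H,1}\ge L(p,(1-\eta)q+\eta p)^2$. Now let $\eta\to0$. ∎

### A.4 Proof of Theorem 3.3 and its corollaries

Let $\theta=k/(k+1)$, so that $\alpha=1-\theta^H$.

**Lower bound.** Take a minimizing chain and set $y_t=\log(1/u_{t,e})$. These numbers are finite because $q_e>0$ and the chain has finite cost. Keeping only coordinate $e$ in the divergence gives

$$D_{k+1}(u_{t+1}\|u_t)\ge\max\{0,\ y_t-y_{t+1}/\theta\}\ge\theta^{H-t}y_t-\theta^{H-t-1}y_{t+1}.$$

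Summing over $t$ gives $C_{H,k}\ge\theta^H\log(1/p_e)+\log q_e$. Since $J_0/G_e=p_e/q_e$, Theorem 3.1 yields $J_k/G_e\ge p_e^{\alpha}$.

**Upper bound.** Consider a tightrope with two actions. Action $e$ never falls, and the other survives step $t$ with probability $x_t\in(0,1]$. The other task's outcome is falling off. Both initial policies are optimal, and $G_e=1$.

Let $o_t$ be the odds that $\beta$ plays $e$ at the on state in layer $t$. Then $o_0=p_e/(1-p_e)$ and $o_{t+1}=o_t/x_t$, and we use this recursion to define $o_H$ as well. After $k$ improvement steps the odds are $o_tx_t^{-k}$, so step $t$ is survived with probability

$$\frac{o_tx_t^{-k}+x_t}{o_tx_t^{-k}+1}\le x_t\left(1+o_tx_t^{-(k+1)}\right).\tag{7}$$

Choose

$$\varepsilon_t=(1-\theta)\theta^{H-1-t},\qquad x_t=\min\{1,(o_t/\varepsilon_t)^{1-\theta}\}.$$

The survival probability is then at most $x_t(1+\varepsilon_t)$. This follows from (7) when $x_t<1$, and is trivial when $x_t=1$. Moreover, $o_{t+1}\ge o_t^\theta\varepsilon_t^{1-\theta}$, so $o_H\ge o_0^{\theta^H}\prod_t\varepsilon_t^{\varepsilon_t}$. Using $\prod_tx_t=o_0/o_H$ and $\sum_t\varepsilon_t=\alpha$, we get

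$$J_k\le o_0^{\alpha}\exp\Big(\alpha+\sum_t\varepsilon_t\log(1/\varepsilon_t)\Big).$$

Under the weights $\varepsilon_t/\alpha$, the index $H-1-t$ is a truncated geometric variable with mean at most $\theta/(1-\theta)=k$. Since $k\log(1/\theta)\le1$,

$$\sum_t\varepsilon_t\log(1/\varepsilon_t)\le\alpha\big(\log(k+1)+1\big).\tag{8}$$

Thus $J_k\le(\exp(2)(k+1)o_0)^\alpha$. If $p_e<1/16$, then $\exp(2)o_0\le8p_e$, which proves the claim. If $p_e\ge1/16$, the claimed bound is at least one and holds trivially. ∎

**Proof of Corollary 3.4.** The vector $(d_\beta-d_\pi/B)/(1-1/B)$ is nonnegative and satisfies the flow equations of the MDP. Normalizing it at each state gives a Markov policy with these marginals. On the states it visits, $\beta$ is the average of this policy and $\pi$, with weight $1/B$ on $\pi$. Apply the lower bound of Theorem 3.3 with $p_e=1/B$. The tightrope above satisfies the hypothesis with $\pi=\beta_e$, so letting $B\to\infty$ shows that the exponent is optimal. ∎

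**Proof of Corollary 4.1.** The first claim follows from $\alpha\le H/(k+1)$. Under the assumptions of the second, $8(k+1)p_e\le\sqrt{p_e}$ and

$$\alpha\ge1-\exp\left(-\frac{H}{k+1}\right)\ge\frac{5}{2\log_2(1/p_e)}.$$

Hence $\rho_{H,k}(p_e)\le p_e^{\alpha/2}\le2^{-5/4}<1/2$. ∎

### A.5 Proof of Proposition 3.5

Let $R=\sqrt{V_0V_1}$, so that $V_0\le R\le1$, and let $\bar R=\mathbb E_\mu R$. Define

$$T_iR(s)=\sum_a\beta_i(a\mid s)\big(r(s,a)+\gamma PR(s,a)\big).$$

Identity (2) still holds, and Cauchy–Schwarz gives $Q_0Q_1\ge(r+\gamma PR)^2$. So (3) and (4) hold with $k=1$ and $T_i$ in place of $P_i$.

Put $h_i=\sum_sd_i(s)R(s)$, which satisfies $0<J_0\le h_i\le1/(1-\gamma)$. The discounted flow equation gives $\sum_sd_i(s)T_iR(s)=h_i+G_i-\bar R$. Summing (4) over all states and applying (5), we obtain

$$\sum_ip_ih_i\ge\sum_ip_i\frac{(h_i+G_i-\bar R)^2}{h_i}.$$

Averaging preserves discounted occupancies, so $J_0=\sum_ip_iG_i$ is still the return of $\beta$. Expanding the square therefore gives

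$$2(\bar R-J_0)\ge\sum_ip_i\frac{(G_i-\bar R)^2}{h_i}\ge(1-\gamma)\operatorname{Var}_p(G).$$

The bound follows because $2\bar R\le J_0+J_1$.

For sharpness, take a single state where $\beta_i$ plays an action with reward $(1-\gamma)G_i$. That action has Q-value $(1-\gamma)G_i+\gamma J_0$ under $\beta$, so $J_1=J_0+(1-\gamma)\operatorname{Var}_p(G)/J_0$. Choose unequal $G_i$ close to one. ∎

### A.6 Proof of Proposition 4.2

The proof uses the variational bound familiar from EM policy search [10, 11]: $\log\mathbb E_u[g]\ge\mathbb E_v[\log g]-\mathrm{KL}(v\|u)$.

**Step 1.** For each $i$ with $G_i>0$, let $f_i(\tau)=\beta_i(\tau)r(s_H)/G_i$ be the law of the successful trajectories of $\beta_i$. Take any distribution $\lambda$ on these tasks. Let $\nu$ be the joint law of $i\sim\lambda$ and $\tau\sim f_i$, and define

$$\begin{aligned}
K_{\rm env}&=\mathrm{KL}(\nu(s_0)\|\mu)+\sum_{t<H}\mathbb E_\nu\,\mathrm{KL}\big(\nu(s_{t+1}\mid s_t,a_t)\,\|\,P(\cdot\mid s_t,a_t)\big),\\
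K_{\rm act}&=\sum_{t<H}\mathbb E_\nu\,\mathrm{KL}\big(\nu(a_t\mid s_t)\,\|\,\bar\pi_1(\cdot\mid s_t)\big).
\end{aligned}$$

Apply Lemma A.1 starting from $\bar\pi_1$, with $m=k-1$. Every action used by $\nu$ has positive probability under $\bar\pi_1$, so backward induction shows that $R>0$ on the support of $\nu$. Apply the variational bound to the initial state and to each action and transition, and sum over time:

$$\frac1k\sum_{j=1}^k\log\bar J_j\ge\mathbb E_\nu\log r(s_H)-K_{\rm env}-\frac1kK_{\rm act}.\tag{9}$$

**Step 2.** By convexity, conditioning on $i$ and the full history can only increase the terms of $K_{\rm env}$. The resulting terms form part of the chain-rule expansion of $\mathrm{KL}(f_i\|\beta_i)$, whose other terms are nonnegative. Therefore

$$K_{\rm env}\le\sum_i\lambda_i\mathrm{KL}(f_i\|\beta_i)=\mathbb E_\nu\log r(s_H)-\sum_i\lambda_i\log G_i.$$

The policy $\bar\pi_1$ is the conditional action distribution of $\sum_iq_if_i$. By the chain rule and data processing, each term of $K_{\rm act}$ is at most $\mathrm{KL}(\lambda\|q)$. Substituting both bounds into (9) gives

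$$\frac1k\sum_{j=1}^k\log\frac{\bar J_j}{J_0}\ge\sum_i\lambda_i\log\frac{q_i}{p_i}-\frac Hk\mathrm{KL}(\lambda\|q).$$

The choice $\lambda_i\propto q_i(q_i/p_i)^{k/H}$ makes the right side equal to $D_{1+k/H}(q\|p)$.

**Step 3.** For equality, take the tightrope with $x_{t,i}=x_i=\sigma(q_i/p_i)^{1/H}$ and small $\sigma>0$. Then $J_0=\sigma^H$, and $\bar\pi_1=q$ at each on state. The telescoping product in Section A.2 gives

$$\prod_{j=1}^k\bar J_j=\Big(\sum_iq_ix_i^k\Big)^H=J_0^k\exp\big(kD_{1+k/H}(q\|p)\big).$$

For the last claim we may assume $G_e>0$. Nonnegativity and the term $i=e$ give

$$D_{1+k/H}(q\|p)\ge\frac{k}{H+k}D_{1+k/H}(q\|p)\ge\log q_e-\frac k{H+k}\log p_e.$$

Since $J_0/G_e=p_e/q_e$, it follows that $\bar J_k\ge p_e^{H/(H+k)}G_e$. ∎

### A.7 Proof of Proposition 5.1

**Step 1.** Fix integers $n-1=N_0\ge N_1\ge\dots\ge N_H\ge1$. The states in layer $t$ are the sets $T$ of $N_t+1$ tasks. An action $i\in T$ leads to a uniformly random subset of $T$ that has size $N_{t+1}+1$ and contains $i$. An action outside $T$ acts as a uniformly random member of $T$. The outcome is a uniformly random member of the final set. Always playing $i$ is optimal for task $i$, and we take this policy as $\beta_i$.

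These policies are symmetric under permutations of the tasks, and they play only members of $T$ at every state $T$ they visit. For any family with these two properties, the averaged policy is uniform on $T$. Improvement preserves both properties, so all OCBC iterates from the first onward coincide.

Under the averaged policy, the value of $T$ is $1/|T|$ if $e\in T$ and zero otherwise. When $e\in T$, action $e$ has odds $o_t=1/N_t$, and each other member of $T$ keeps $e$ with probability $x_t=N_{t+1}/N_t$. The calculation in (7) applies with $k=1$, and gives

$$\frac{J_1}{G_e}=\prod_{t<H}\frac{1+N_{t+1}^2/N_t}{1+N_{t+1}}.$$

This yields the numerical example in Section 5.

**Step 2.** Choose $\varepsilon_t=2^{t-H}$ and $N_{t+1}=\min\{N_t,\lceil\sqrt{N_t/\varepsilon_t}\,\rceil\}$. Each factor above is at most $x_t(1+\varepsilon_t)$, by (7) when $x_t<1$ and trivially when $x_t=1$. Also $N_{t+1}\le2\sqrt{N_t/\varepsilon_t}$, so

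$$N_H\le4N_0^{2^{-H}}\prod_t\varepsilon_t^{-\varepsilon_t}.$$

With $\alpha=1-2^{-H}$, inequality (8) gives

$$\frac{J_1}{G_e}\le\frac{N_H}{N_0}\exp(\alpha)\le4\left(\frac{2\exp(2)}{n-1}\right)^{\alpha}.$$

For $n>16$ this is at most $64n^{-\alpha}$. For $n\le16$ the claimed bound exceeds one. ∎
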